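# Individual Differences Generically Identify the Parameters and Equations of Latent-Trait Multinomial Processing Tree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Order constraints can be built into a multinomial processing tree (MPT) model by reparameterization, but the resulting tree is not unique and may be overparameterized. We determine what becomes of both problems in the latent-trait model, in which the probits of all $d$ parameters are jointly normal across persons, with an unrestricted nonsingular covariance matrix. Let $M=d(d+3)/2$, and consider any tree in which each parameter affects some category probability. With $M$ trials per person and item type, almost every population is locally identified, however overparameterized the tree may be. With $M+1$ trials, almost every population is globally identified up to the symmetries of the tree. Moreover, for almost every population, a given rival with at most $d$ parameters can then reproduce the response distribution only if it has the same equations, up to renaming and complementing parameters. For trees with two categories, $M$ is the exact threshold for local identification and $M+1$ is the exact threshold for excluding such rivals. The results are applied to vertex representations of order constraints and to the two-high-threshold model for confidence ratings.

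KEYWORDS: Multinomial processing tree models, latent-trait models, identifiability, statistical equivalence, order constraints

---

A multinomial processing tree (MPT) model explains categorical responses by latent processes that succeed or fail with certain probabilities (Batchelder & Riefer, 1999). Two limitations govern what can be learned from it. Its parameters cannot all be recovered if they outnumber the degrees of freedom. And two trees cannot be told apart if they are statistically equivalent, that is, if they generate the same set of category probabilities.

For example, let $H$ and $FA$ be the hit and false-alarm probabilities in a recognition test. On one account, an old item is detected with probability $\theta_1$, and undetected items are guessed "old" with probability $\theta_2$. On another, an impulse to respond "old" arises with probability $\theta_1$, and a new item escapes subsequent rejection with probability $\theta_2$. The two accounts give

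$$
(H,FA)=\big(\theta_1+(1-\theta_1)\theta_2,\ \theta_2\big)
\qquad\text{and}\qquad
(H,FA)=(\theta_1,\ \theta_1\theta_2). \tag{1}
$$

They describe different processes, yet each predicts exactly that $H\ge FA$.

Knapp and Batchelder (2004) used reparameterizations of this kind to express order constraints. Klauer, Singmann, and Kellen (2015) extended the approach to ordered probabilities that sum to one, by mixing the vertices of the constraint polytope. Their construction meets both limitations. The mixture weights can be coded in many equivalent ways, and a partial order can have so many vertices that the weights are not identified. For one order on four categories, their Pattern VII, they found no non-redundant coding.

One purpose of their construction was to make hierarchical methods available, among them the latent-trait model (Klauer, 2010; Matzke, Dolan, Batchelder, & Wagenmakers, 2015). This raises two questions. Which trees have an identified latent-trait version? And which reparameterizations leave that version unchanged?

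Work on hierarchical MPT models commonly assumes a tree that is identified for each person (e.g., Nestler & Erdfelder, 2023). In pharmacometrics, Lavielle and Aarons (2016) showed by examples that a population model can be identified when the individual model is not (see also Cassidy et al., 2025). Janzén, Jirstrand, Chappell, and Evans (2019) gave procedures for checking particular models. Heck and Wagenmakers (2016) showed that reparameterizing order constraints changes the implied priors and hence Bayes factors. These results do not answer either question for arbitrary trees. A particular difficulty is that finitely many trials reveal only finitely many moments of the category probabilities.

We answer both questions for almost all populations. Every tree is identified up to its symmetries, and the only reparameterizations that preserve the latent-trait model rename or complement parameters. One trial more than the number of population parameters suffices. The gain from one additional moment is familiar from mixtures of two normal distributions (Lazard, 2004), where the moment equations are algebraic. Here they are transcendental, and our proof adapts the method of Ax (1971), in the form developed by Blázquez-Sanz, Casale, Freitag, and Nagloo (2021).

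The next section states the two theorems and derives them from two lemmas, which are proved in the Appendix. We then turn to order constraints and to the two-high-threshold model (2HTM).

## Identification in the Latent-Trait Model

We represent a binary MPT model by the vector $\mathbf f(\theta)$ of its category probabilities. These are polynomials in $\theta\in[0,1]^d$, $d\ge1$. Several item types are allowed, as are links with known constant probabilities. Diagrams with the same polynomials count as the same tree. We assume throughout that **each parameter is effective**, meaning that no $\partial\mathbf f/\partial\theta_i$ vanishes identically.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. In the latent-trait model, a person has parameters

$$
\theta_i=\Phi(Z_i),\qquad Z\sim\mathcal N(\mu,\Sigma).
$$

The *population* $\omega=(\mu,\Sigma)$ ranges over the set $\Omega_d$ of all means and positive definite matrices $\Sigma=(\sigma_{il})$. This is an open convex set of dimension

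$$
M=d(d+3)/2.
$$

Each person gives $N$ responses per item type, independently given $\theta$. We write $P_{\mathbf f,\omega}$ for the marginal distribution of these responses. "Null" and "almost every" refer to Lebesgue measure.

A *relabeling* $\pi$ permutes the parameters and replaces some $\theta_i$ by $1-\theta_i$. It acts on $Z$ by a signed permutation matrix $\Pi$, and on populations by $\pi\omega=(\Pi\mu,\Pi\Sigma\Pi^\top)$. If $\mathbf f=\mathbf g\circ\pi$, then $P_{\mathbf f,\omega}=P_{\mathbf g,\pi\omega}$. A *symmetry* of $\mathbf f$ is a relabeling with $\mathbf f=\mathbf f\circ\pi$.

**Theorem 1:** Let $N\ge M$. Outside a closed null subset of $\Omega_d$, the Fisher information of $P_{\mathbf f,\omega}$ is nonsingular and $\omega$ is locally identified. If the tree has one item type with two categories and $N<M$, then almost no $\omega$ is locally identified.

For two categories, counting equations and unknowns is therefore an exact criterion, whatever the tree. The main result shows that one further trial determines the population globally, together with the equations of the tree.

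**Theorem 2:** Let $\mathbf f$ and $\mathbf g$ be trees for the same categories, with $d$ and $d'\le d$ parameters, and let $N\ge M+1$. For almost every $\omega\in\Omega_d$ and for every $\omega'\in\Omega_{d'}$,

$$
P_{\mathbf f,\omega}=P_{\mathbf g,\omega'}
$$

holds if and only if $d'=d$ and there is a relabeling $\pi$ with

$$
\mathbf f=\mathbf g\circ\pi\qquad\text{and}\qquad\omega'=\pi\omega .
$$

If $\mathbf f$ has one item type with two categories and $N\le M$, this conclusion fails for some $\mathbf g$ with $d$ parameters.

Taking $\mathbf g=\mathbf f$ gives global identification up to symmetry, almost everywhere.

In the following lemmas, $f$ and $g$ are real polynomials, each depending on all of $\theta_1,\dots,\theta_d$. Expectation in the population $\omega$ is denoted by $\mathbb E_\omega$.

**Lemma 1:** Let $p_1,\dots,p_M$ be complex polynomials in one variable such that $1,p_1,\dots,p_M$ are linearly independent. Then the Jacobian determinant of $\omega\mapsto(\mathbb E_\omega\, p_k(f))_{k=1}^M$ does not vanish identically.

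**Lemma 2:** Let $\psi$ be an analytic diffeomorphism between nonempty connected open subsets of $\Omega_d$ such that

$$
\mathbb E_\omega f^k=\mathbb E_{\psi(\omega)}\,g^k,\qquad k=1,\dots,M+1 .
$$

Then there is a relabeling $\pi$ with $\psi(\omega)=\pi\omega$ and $f=g\circ\pi$.

**Proof of Theorem 1.** Choose a real vector $\mathbf a$ such that $f=\mathbf a^\top\mathbf f$ depends on every parameter. Only finitely many proper subspaces must be avoided. A product of $k\le N$ category probabilities is the probability, given $\theta$, of specified responses on $k$ distinct trials. Hence the moments

$$
u_k(\omega)=\mathbb E_\omega f^k,\qquad k\le N,
$$

are linear functions of $P_{\mathbf f,\omega}$.

The map $\bar u=(u_1,\dots,u_M)$ is analytic, so by Lemma 1 its critical set is closed and null. Elsewhere $\bar u$ is locally injective, and the probabilities of the response patterns have a Jacobian of rank $M$. Each of these probabilities is either identically zero or everywhere positive. The Fisher information therefore also has rank $M$.

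With two categories, $P_{\mathbf f,\omega}$ is determined by $u_1,\dots,u_N$. This analytic map has locally constant rank outside a null set. If $N<M$, its fibers there have positive dimension. ∎

**Proof of Theorem 2.** The "if" part was noted above. For the converse, choose $\mathbf a$ such that $f=\mathbf a^\top\mathbf f$ and $g=\mathbf a^\top\mathbf g$ depend on all their parameters. If $d'=d$, require also that $f\ne g\circ\pi$ whenever $\mathbf f\ne\mathbf g\circ\pi$. Again, only finitely many proper subspaces are excluded.

Put $v_k(\omega')=\mathbb E_{\omega'}g^k$ and $\bar v=(v_1,\dots,v_M)$. Equal response distributions imply $u_k(\omega)=v_k(\omega')$ for $k\le M+1$. Because $\bar u$ is a local diffeomorphism almost everywhere, preimages of null sets under $\bar u$ are null. If $d'<d$, the whole image of $\bar v$ is null in $\mathbb R^M$, and we are done.

Let $d'=d$. Discard the critical points of $\bar u$ and the preimage under $\bar u$ of the critical values of $\bar v$. Both sets are null. Cover the noncritical points of each map by countably many open sets on which it is a diffeomorphism. Every remaining solution then has the form $\omega'=\psi(\omega)$, where $\psi$ is one of countably many analytic diffeomorphisms $\bar v^{-1}\circ\bar u$ with connected domain.

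If $u_{M+1}-v_{M+1}\circ\psi$ does not vanish identically, discard its zero set, which is null. If it does, Lemma 2 gives $\psi(\omega)=\pi\omega$ and $f=g\circ\pi$. By the choice of $\mathbf a$, we then have $\mathbf f=\mathbf g\circ\pi$.

For the last assertion, let $f$ be the probability of the first category. Let $g_\varepsilon=(1-\varepsilon)f+\varepsilon/2$, which adds a known lapse probability to the tree. Its range is shorter than that of $f$, so it is not a relabeling. Fix a noncritical point $\omega_0$ of $\bar u$. By the implicit function theorem, for all $(\omega,\varepsilon)$ near $(\omega_0,0)$, some population gives $g_\varepsilon$ the moments $\bar u(\omega)$. For small $\varepsilon>0$ and $N\le M$, this rival thus reproduces an open set of populations. ∎

### Extensions

We next consider vertex representations, model selection, and the role of two assumptions.

**Vertex representations.** Let a system of linear constraints, such as a partial order, define a polytope of distributions with vertices $\boldsymbol\eta_1,\dots,\boldsymbol\eta_\ell$, $\ell\ge2$. Code its vertex representation by $d=\ell-1$ parameters:

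$$
\mathbf f=\sum_{i=1}^{\ell}\lambda_i\boldsymbol\eta_i,\qquad
\lambda_i=\theta_i\prod_{j<i}(1-\theta_j)\quad(i<\ell),\qquad
\lambda_\ell=\prod_{j<\ell}(1-\theta_j).
$$

**Corollary 1:** If $N\ge\ell(\ell+1)/2$, the latent-trait version of this tree is globally identified at almost every population.

**Proof.** For $i\le d$, the preimage of $\boldsymbol\eta_i$ is the face of the cube given by $\theta_1=\dots=\theta_{i-1}=0$, $\theta_i=1$. In particular, each parameter is effective. A symmetry preserves each of these faces. It therefore fixes $\theta_1$, then $\theta_2$, and so on, and is the identity. Since $M+1=\ell(\ell+1)/2$, Theorem 2 applies. ∎

Pattern VII has five vertices, so its tree has four parameters for three degrees of freedom. Nevertheless, 15 trials per person determine all 14 population parameters, almost everywhere.

**Selection among trees.** Consider finitely many trees with at most $d$ parameters, no two of which are relabelings of each other. Give each a positive prior probability and a prior density for its population parameters.

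**Corollary 2:** Let $N\ge M+1$. For prior-almost every tree and population, the posterior probability of the true tree tends to one almost surely as the number of independently sampled persons grows.

**Proof.** Apply Theorem 2 to each pair, taking as $\mathbf f$ a tree with at least as many parameters as the other. It shows that the priors induced on the response distribution are mutually singular. The infinite sample determines that distribution, and hence almost surely the tree. The claim follows by martingale convergence (Doob, 1949). ∎

**Exceptional populations.** The null set in Theorem 2 cannot be omitted. If $\mu=0$ and $\sigma_{11}=1$, then $\theta$ and $|2\theta-1|$ are both uniform. The trees with success probabilities $\theta^2+(1-\theta)^2$ and $(1+\theta^2)/2$ then agree for every $N$.

**Beta-distributed parameters.** The analogue of Theorem 2 is false for independent beta distributions (Smith & Batchelder, 2010). If $\theta_i\sim\mathrm{Beta}(a_i,c_i-a_i)$, then

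$$
\mathbb E(\theta_1\theta_2)^k=\prod_{r=0}^{k-1}\frac{(a_1+r)(a_2+r)}{(c_1+r)(c_2+r)} .
$$

Whenever both $c_i$ exceed both $a_i$, exchanging $c_1$ and $c_2$ gives a population with the same moments. It is not a relabeling if $a_1\neq a_2$ and $c_1\ne c_2$.

### Application: Equivalent Versions of Threshold Models

The trees in Equation 1 are not relabelings of each other, because $H$ has degree two in the first and degree one in the second. Here $M=5$. With six old and six new items per person, almost no population of either model can be reproduced by the other. Under the latent-trait assumptions, the order of the two processes is thus an empirical question.

The order-constrained 2HTM of Klauer et al. (2015) has two detection probabilities, a guessing probability, and three distributions over three confidence levels. These are $\mathbf s$ after detection, $\mathbf o$ after guessing "old," and $\mathbf n$ after guessing "new." Each is linearly ordered and is a mixture of three vertices. A binary coding must decide which of the three weights to split off first. This gives $3^3=27$ statistically equivalent trees with $d=9$.

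No two of them are relabelings. To see this, take interior parameter values for which $\mathbf s,\mathbf o,\mathbf n$ are not collinear. The confidence distributions of false alarms and misses give $\mathbf o$ and $\mathbf n$. That of hits lies strictly between $\mathbf o$ and $\mathbf s$, and that of correct rejections lies strictly between $\mathbf n$ and $\mathbf s$. Hence $\mathbf s$ is the intersection of two known lines.

A relabeling between two codings must therefore preserve $\mathbf s,\mathbf o,\mathbf n$, and with them the mixture weights, on an open set and hence identically. But in each triple, the weight split off first is the only one of degree one, and relabelings preserve degree.

The 27 codings thus define 27 different latent-trait models. With 55 old and 55 new items per person, almost no population of one can be reproduced by any of the others.

## Discussion

Outside a null set of populations, the unrestricted latent-trait model removes both limitations described in the introduction. Overparameterized trees become identified up to symmetry, and statistically equivalent trees become distinguishable unless they are relabelings. The sufficient number of trials depends only on the number of parameters, not on the depth or size of the tree.

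For order-restricted inference, this has two consequences. Population-level identification does not require a non-redundant coding, because the vertex representation serves for every polytope. On the other hand, the choice among equivalent codings becomes a substantive assumption once individual differences are modeled. Misfit of a hierarchical order-constrained model may be due to the coding even if every person satisfies the constraints.

The identifying information comes from the assumption of normally distributed probits. The theorems do not bound the number of persons needed for precise estimates, which may be very large. Nor do they identify a single person's parameters in an overparameterized tree. They do not cover other link functions, structured covariance matrices, or unknown parameters that are constant across persons. For a rival with more parameters than the true tree, Theorem 2 applies with the roles reversed: given enough trials, the rival can match the true tree only on a null set of its own populations. Finally, trees with more than two categories may need fewer trials than the bounds given here.

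## Appendix

We use three classical facts.

* **(A)** $\Phi(z)$ is not algebraic over any field generated over $\mathbb C$ by $z$ and exponentials of polynomials in $z$. This follows from Liouville's theorem that $\Phi$ is not elementary (Rosenlicht, 1972).
* **(B)** If rational functions are linearly independent modulo constants, their exponentials are algebraically independent over the field of rational functions (see Ax, 1971).
* **(C)** Let $L$ be a finitely generated field over $\mathbb C$, with $q\in L$, $a_i\in L\setminus\{0\}$, and $c_i\in\mathbb C$. If $Dq=\sum_i c_i\,Da_i/a_i$ for every $\mathbb C$-derivation $D$ of $L$, then $q\in\mathbb C$ (see Ax, 1971). Indeed, a nonconstant $q$ has a pole along a divisor of a normal projective model. There $dq$ has a pole of order at least two, whereas each $da_i/a_i$ has at most a simple pole.

We also use the heat equations satisfied by normal expectations:

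$$
\frac{\partial}{\partial\sigma_{il}}=\frac{\partial^2}{\partial\mu_i\partial\mu_l}\quad(i\ne l),\qquad
\frac{\partial}{\partial\sigma_{ii}}=\frac12\frac{\partial^2}{\partial\mu_i^2}. \tag{2}
$$

### Proof of Lemma 1

The proof degenerates an arbitrary polynomial of probit-normal variables to a sum of lognormal variables, for which the determinant can be evaluated.

**Step 1: A formal determinant.** Put $p_0=1$ and $F(z)=f(\Phi(z_1),\dots,\Phi(z_d))$. There are $M+1$ multi-indices $\alpha$ with $|\alpha|\le2$. By Equation 2, the Jacobian determinant is a nonzero multiple of

$$
\det\big[\mathbb E_\omega\,\partial^\alpha(p_k\circ F)(Z)\big]_{0\le k\le M,\ |\alpha|\le2}.
$$

Suppose that it vanishes identically. For power series $H_0,\dots,H_M$ in $x=(x_1,\dots,x_d)$, define

$$
\delta(H_0,\dots,H_M)=\det\Big[\big(e^{\partial^\top\Sigma\partial/2}\,\partial^\alpha H_k\big)(0)\Big].
$$

This is a formal power series in the entries of $\Sigma$. Each of its coefficients is a polynomial in finitely many coefficients of the $H_k$. Its vanishing is preserved by coefficientwise limits, by invertible linear combinations of the $H_k$, and by rescaling $x$.

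All derivatives of $p_k\circ F$ are bounded. Replacing $\Sigma$ by $\varepsilon\Sigma$ and applying Taylor's formula as $\varepsilon\to0$ shows that $\delta=0$ for $H_k(x)=p_k(F(\mu+x))$ and every $\mu$.

**Step 2: Degeneration.** Put $I(m,x)=\int_0^x e^{-my-y^2/2}\,dy$. Then $F(\mu+x)$ equals

$$
H(x)=f\big(t_1+s_1I(m_1,x_1),\dots,t_d+s_dI(m_d,x_d)\big)
$$

at $(m_i,s_i,t_i)=(\mu_i,\varphi(\mu_i),\Phi(\mu_i))$. These $3d$ functions are algebraically independent, by (A) and (B) applied to one variable at a time. The coefficients of $\delta(p_0(H),\dots,p_M(H))$ are polynomials in $(m,s,t)$. They therefore vanish for all values of $(m,s,t)$.

Choose $t$ such that all partial derivatives $f_i(t)$ are nonzero and the Wronskian of $p_0,\dots,p_M$ is nonzero at $y_0=f(t)$. After a change of basis,

$$
p_k(y)=(y-y_0)^k+O\big((y-y_0)^{M+1}\big).
$$

Put $s_i=\varepsilon c_i/f_i(t)$, divide the $k$th series by $\varepsilon^k$, and let $\varepsilon\to0$. We obtain

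$$
\delta(1,G,\dots,G^M)=0 \tag{3}
$$

for $G=\sum_i c_iI(m_i,x_i)$ and all $c,m$.

As $R\to\infty$, the series $R\,I(-R,x/R)$ tends coefficientwise to $e^x-1$. Adding a constant to $G$ only changes the basis $1,G,\dots,G^M$. Hence Equation 3 also holds for $G=\sum_i c_ie^{x_i}$.

**Step 3: The lognormal sum.** Set $c_1=1$. Write $\beta=(\beta_1,b)$ with $b\in\mathbb N^{d-1}$, and let $(\cdot)_r$ denote falling factorials, taken coordinatewise and multiplied for vectors. The polynomials

$$
q_{a,\gamma}(\beta)=|\beta|^a(b)_\gamma,\qquad a\in\mathbb N,\quad\gamma\in\mathbb N^{d-1},\quad a+|\gamma|\le2,
$$

form a basis of the polynomials of degree at most two, where $|\beta|=\sum_i\beta_i$. Replace the operators $\partial^\alpha$ by $q_{a,\gamma}(\partial)$. The entry in row $k$ and column $(a,\gamma)$ becomes

$$
\sum_{|\beta|=k}\frac{k!}{\beta!}\,c^\beta\,k^a(b)_\gamma\,e^{\beta^\top\Sigma\beta/2}.
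$$

These entries are entire in $\Sigma$. The determinant thus vanishes for every symmetric $\Sigma$, definite or not.

Choose $w\in(0,\infty)^{d-1}$ such that the numbers $w^\top\gamma$ are distinct, and choose $\Sigma$ with $\beta^\top\Sigma\beta/2=T|\beta|\,w^\top b$. The factor $(b)_\gamma$ vanishes unless $b\ge\gamma$. Divide column $(a,\gamma)$ by $(c_2,\dots,c_d)^\gamma$ and let $c_2,\dots,c_d\to0$. This gives, for every real $T$,

$$
\det\big[k^a(k)_{|\gamma|}\,e^{Tk\,w^\top\gamma}\big]=0 .
$$

Expand this determinant along the groups of columns with common $\gamma$. Each term assigns a set $K_\gamma$ of $3-|\gamma|$ rows to group $\gamma$. It is a constant multiple of

$$
\exp\Big(T\sum_\gamma w^\top\gamma\sum_{k\in K_\gamma}k\Big).
$$

The rate of growth is uniquely maximized by assigning consecutive blocks of rows in increasing order of $w^\top\gamma$. The corresponding constant is, up to sign, a product of Vandermonde determinants and factors $(k)_{|\gamma|}$. Group $\gamma=0$ receives rows $0,1,2$, and all other groups receive rows $k\ge3$. The constant is therefore nonzero, and so is the determinant for large $T$. This contradiction proves the lemma. ∎

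### Proof of Lemma 2

We embed the moments in a triangular system of differential equations. The additional moment forces the systems for $f$ and $g$ to be linked by an isomorphism of Lie algebras, from which $\psi$ can be read off.

**Step 1: A triangular system.** Order $\mathbb N^d$ coordinatewise, with unit vectors $e_i$. Let $J$ be the smallest downward closed set containing the exponents of all monomials of $f,\dots,f^{M+1}$. It contains every $j$ with $|j|\le M+1$, because

$$
\partial^j\big(f-f(t)\big)^{|j|}(t)=|j|!\prod_i f_i(t)^{j_i}\neq0
$$

for a suitable $t$. Define a matrix indexed by $j,l\in J$:

$$
W_{jl}(\omega)=\mathbb E_\omega\Big[\prod_i\varphi(Z_i)^{j_i}\cdot\partial_\theta^{\,j}\theta^{\,l}\Big].
$$

Its entries vanish unless $j\le l$, and its row $W_0$ lists the moments $\mathbb E_\omega\theta^l$. Thus

$$
u:=(\mathbb E_\omega f^k)_{k=1}^{M+1}=W_0C,
$$

where $C_{lk}$ is the coefficient of $\theta^l$ in $f^k$.

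With $\Lambda_j=\operatorname{diag}(j)$, completing the square gives

$$
W_{jj}=j!\,(2\pi)^{-|j|/2}\Delta_j^{-1/2}e^{-Q_j/2}, \tag{4}
$$

where

$$
\Delta_j=\det(I+\Lambda_j\Sigma),\qquad Q_j=\mu^\top(I+\Lambda_j\Sigma)^{-1}\Lambda_j\mu .
$$

The same calculation shows that, for $j+e_i\in J$,

$$
W_{j,j+e_i}/W_{jj}=(j_i+1)\,\Phi(\xi), \tag{5}
$$

where $\xi$ is, for fixed $\Sigma$, a positive multiple of the $i$th coordinate of $(I+\Sigma\Lambda_j)^{-1}\mu$.

Let $(y_j)$ be any column of $W$, with $y_j=0$ for $j\notin J$. The identities $\varphi'(z)=-z\varphi(z)$ and $\mathbb E[Z\,h(Z)]=(\mu+\Sigma\nabla_\mu)\mathbb E\,h(Z)$ give

$$
(I+\Lambda_j\Sigma)\nabla_\mu y_j=-\Lambda_j\mu\,y_j+(y_{j+e_i})_{i=1}^d .
$$

Together with Equation 2, this yields

$$
\partial_sW=A_sW,\qquad s=1,\dots,M, \tag{6}
$$

where $\partial_s=\partial/\partial\omega_s$ and the matrices $A_s$ are rational in $\omega$. Differential equations of this type for normal orthant probabilities go back to Plackett (1954; see also Koyama & Takemura, 2015).

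Let $\mathfrak b$ be the Lie algebra of complex matrices $X$ with $X_{00}=0$ and with $X_{jl}=0$ unless $j\le l$. Write $U_{jl}$ for the matrix units, and let $\mathfrak n$ be the span of those with $j<l$. Then $[\mathfrak b,\mathfrak b]=\mathfrak n$. Each $A_s=(\partial_sW)W^{-1}$ takes values in $\mathfrak b$.

Primes will denote the corresponding objects for $g$, evaluated at $\omega'=\psi(\omega)$. The hypothesis of the lemma reads $W_0C=W_0'C'$.

**Step 2: The exponents $Q_j$.** The functions $1$ and $Q_j$, $j\ne0$, are linearly independent. Indeed, if $S$ is the support of $j$, then $Q_j$ has its pole exactly along

$$
\det\big(\Sigma_{SS}+\operatorname{diag}(1/j_i)_{i\in S}\big)=0 .
$$

This hypersurface is irreducible, being a translate of the generic symmetric determinant. It determines $S$ through its variables, and it determines $j$ through its terms of degree $|S|-1$.

We need two families of triples $(x_1,x_2,x_3)$ of the form $x_m=a/(s+1/m)$. The first is

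$$
x_m=Q_{me_i},\qquad a=\mu_i^2,\qquad s=\sigma_{ii}. \tag{7}
$$

The second, for $i\ne l$, is

$$
x_m=Q_{me_i+e_l}-Q_{e_l},\qquad
a=\Big(\mu_i-\frac{\sigma_{il}\mu_l}{1+\sigma_{ll}}\Big)^2,\qquad
s=\sigma_{ii}-\frac{\sigma_{il}^2}{1+\sigma_{ll}}. \tag{8}
$$

All these indices lie in $J$, since $M+1=3$ for $d=1$ and $M+1\ge6$ otherwise. A triple determines $a$ and $s$ rationally, by $1/x_1-1/x_2=1/(2a)$ and $s=a/x_1-1$. Consequently, $\omega$ is algebraic over the field generated by the $Q_j$.

**Step 3: A Lie algebra of relations.** Let $L=\mathbb C(\omega,\omega',W,W')$ be the field generated by these analytic functions on the domain of $\psi$. By Equation 6, the Jacobians of the first $M$ moments of $f$ in $\omega$, and of $g$ in $\omega'$, have entries in $L$. Both are invertible over $L$ by Lemma 1. The chain rule puts the Jacobian of $\psi$ in $L$ as well. Thus $L$ is closed under each $\partial_s$.

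We now consider all $\mathbb C$-derivations $D$ of the field $L$, not only the combinations of the $\partial_s$. Put $A(D)=\sum_sA_s\,D\omega_s$ and $A'(D)=\sum_sA'_s\,D\omega'_s$, and define

$$
\tau(D)=\Big(W^{-1}\big(DW-A(D)W\big),\ \ W'^{-1}\big(DW'-A'(D)W'\big)\Big).
$$

This is an $L$-linear map into $(\mathfrak b\oplus\mathfrak b')\otimes L$, and $\tau(\partial_s)=0$.

Equality of mixed partial derivatives in Equation 6 gives the rational identity $dA=A\wedge A$, and likewise for $A'$. Differentiating $W^{-1}dW-W^{-1}AW$ as an algebraic differential form then gives $d\tau=-\tau\wedge\tau$. Explicitly,

$$
D_1\tau(D_2)-D_2\tau(D_1)+[\tau(D_1),\tau(D_2)]=\tau([D_1,D_2]). \tag{9}
$$

Taking $D_1=\partial_s$ shows that the image of $\tau$ is stable under every $\partial_s$. The derivatives of the vectors in its reduced echelon basis belong to the image and vanish in all pivot positions, so they are zero. The image is therefore $\mathfrak h\otimes L$ for a complex subspace $\mathfrak h\subseteq\mathfrak b\oplus\mathfrak b'$. Applying Equation 9 to derivations with values in $\mathfrak h$ shows that $\mathfrak h$ is a Lie algebra.

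By subtracting a combination of the $\partial_s$, we can realize each element of $\mathfrak h$ by a derivation with $D\omega=0$.

**Step 4: Both projections of $\mathfrak h$ are onto.** Let $\mathfrak h_1$ be its projection to $\mathfrak b$. By Equation 4, Step 2, and (B), the $W_{jj}$ with $j\ne0$ are algebraically independent over $\mathbb C(\omega)$. A derivation with $D\omega=0$ can take arbitrary values on them. Hence every diagonal that occurs in $\mathfrak b$ occurs in $\mathfrak h_1$.

Let $l=j+e_i\in J$. Then $W_{jl}$ is transcendental over $\mathbb C(\omega,W_{jj},W_{ll})$. Otherwise, fixing $\Sigma$ and restricting a relation to a suitable line in $\mu$ would contradict (A), by Equations 4 and 5. No index lies strictly between $j$ and $l$, so passing to the $\{j,l\}$ block respects matrix products. Choosing derivations as before shows that every such block of $\mathfrak b$ occurs in $\mathfrak h_1$. Some commutator in $\mathfrak h_1\cap\mathfrak n$ therefore has a nonzero $(j,l)$ entry.

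The quotient $\mathfrak n/[\mathfrak n,\mathfrak n]$ has as basis the $U_{jl}$ with $l=j+e_i$ for some $i$. Bracketing with $X$ multiplies this basis vector by $X_{jj}-X_{ll}$, and these linear forms are distinct on $\mathfrak h_1$. The image of $\mathfrak h_1\cap\mathfrak n$ is invariant, so it is spanned by basis vectors. By the preceding paragraph it contains all of them.

A subalgebra of a nilpotent Lie algebra that maps onto its abelianization is the whole algebra. Thus $\mathfrak n\subseteq\mathfrak h_1$, and $\mathfrak h_1=\mathfrak b$. Since $\psi$ is a diffeomorphism, the same argument applies to $\mathfrak b'$.

**Step 5: Both projections are injective.** This step uses the additional moment. The set $\{X:(X,0)\in\mathfrak h\}$ is an ideal of $\mathfrak b$, by Step 4. Suppose that it is nonzero.

Being stable under brackets with diagonal matrices, the ideal is spanned by diagonal matrices and matrix units. A diagonal $X$ satisfies $[X,U_{0l}]=-X_{ll}U_{0l}$, so the ideal contains some $U_{jl}$ with $j<l$. Bracketing with $U_{0j}$ and $U_{lm}$, where necessary, shows that it contains $U_{0m}$ for a maximal $m\in J$. By the definition of $J$, row $m$ of $C$ is a nonzero constant vector $c\in\mathbb R^{M+1}$.

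Choose $D$ with $\tau(D)=(U_{0m},0)$ and $D\omega=0$. Applying it to $W_0C=W_0'C'$ and using $W_{00}=1$ gives

$$
c=\sum_sD\omega'_s\,\frac{\partial(W_0'C')}{\partial\omega'_s}.
$$

By the chain rule, $c=\sum_s\kappa_s\,\partial_su$ with coefficients $\kappa_s\in L$ that are not all zero.

Choose $M$ independent vectors $a\in\mathbb R^{M+1}$ orthogonal to $c$, and form the $M$ polynomials $p(y)=\sum_{k=1}^{M+1}a_ky^k$. For each of them, $\sum_s\kappa_s\,\partial_s\mathbb E_\omega\, p(f)=0$. Their Jacobian determinant vanishes on an open set and hence identically, contrary to Lemma 1.

The ideal is thus zero, and the same holds with $f$ and $g$ interchanged. Hence $\mathfrak h$ is the graph of an isomorphism $\rho:\mathfrak b\to\mathfrak b'$.

**Step 6: The map $\psi$ is algebraic.** For $j\in J'$, the linear form $X\mapsto\rho(X)_{jj}$ vanishes on commutators. It is therefore of the form $\sum_l c_{jl}X_{ll}$ with complex constants $c_{jl}$.

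By Equation 4, the $l$th diagonal entry of the first component of $\tau(D)$ is

$$
\frac{DW_{ll}}{W_{ll}}+\frac{D\Delta_l}{2\Delta_l}+\frac{DQ_l}{2},
$$

and the second component has the analogous form. Since the linear relation between the diagonals holds for every $D$, fact (C) gives

$$
Q'_j-\sum_lc_{jl}Q_l\in\mathbb C. \tag{10}
$$

All $Q'_j$ thus lie in $\mathbb C(\omega)$. By Step 2, $\omega'$ is algebraic over $\mathbb C(\omega)$.

**Step 7: Matching the indices.** For $X\in\mathfrak b$, choose $D_X$ with $\tau(D_X)=(X,\rho(X))$ and $D_X\omega=0$. By Step 6, $D_X\omega'=0$ as well. Hence

$$
D_XW=WX,\qquad D_XW'=W'\rho(X).
$$

The functions in $W_0$ are linearly independent over $\mathbb C$: a linear relation extends analytically to $\Omega_d$, and letting $\Sigma\to0$ turns it into a relation among monomials. The map $x\mapsto W_0x$ thus identifies $\mathbb C^J$ with a space of functions, on which $D_X$ acts as $X$.

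The $\mathfrak b$-invariant subspaces of $\mathbb C^J$ are exactly the coordinate subspaces of downward closed subsets. By the definition of $J$, the smallest one containing the columns of $C$ is $\mathbb C^J$. The span of $W_0$ is therefore the smallest space that contains the components of $u$ and is stable under all $D_X$. The span of $W_0'$ has the same description. The two spans coincide, as do their invariant subspaces.

It follows that the lattices of downward closed subsets of $J$ and $J'$ are isomorphic. Their join-irreducible members are the sets $\{l:l\le j\}$, so we obtain an order isomorphism $\nu:J\to J'$. It permutes the minimal nonzero elements $e_i$. It also permutes the chains of multiples $me_i$, which consist of the elements above exactly one unit vector. Every $j$ is determined by the multiples of unit vectors below it. Thus $\nu$ is a permutation of coordinates.

Rename the parameters of $g$ so that $\nu$ is the identity. On the quotient of the subspace for $\{l\le j\}$ by that for $\{l<j\}$, the derivation $D_X$ acts both as $X_{jj}$ and as $\rho(X)_{jj}$. These are therefore equal, and Equation 10 becomes

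$$
Q'_j-Q_j\in\mathbb C\qquad\text{for all }j\in J. \tag{11}
$$

**Step 8: Recovering the population.** Every triple in Equations 7 and 8 satisfies $1/x_1-4/x_2+3/x_3=0$. It is thus a zero of the nondegenerate quadratic form

$$
q(x)=x_2x_3-4x_1x_3+3x_1x_2 .
$$

By Equation 11, the corresponding primed triple is $x+c$ for a constant vector $c$. Subtracting $q(x)=0$ from $q(x+c)=0$ gives $\nabla q(c)^\top x+q(c)=0$. By Step 2, the functions $1,x_1,x_2,x_3$ are linearly independent. Hence $\nabla q(c)=0$, and $c=0$.

The primed and unprimed values of $a$ and $s$ therefore agree. Equation 7 gives $\sigma'_{ii}=\sigma_{ii}$ and $\mu_i'=\pm\mu_i$, with a fixed sign because $L$ is a field. Complementing parameters of $g$ leaves the $Q'_j$ unchanged, so we may assume $\mu'=\mu$. In Equation 8, equality of the values of $s$ gives $\sigma_{il}'^2=\sigma_{il}^2$. Equality of the values of $a$ then gives $\mu_i\mu_l\sigma'_{il}=\mu_i\mu_l\sigma_{il}$, so $\Sigma'=\Sigma$.

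In the original labeling, we have shown that $\psi(\omega)=\pi\omega$ for a relabeling $\pi$. The first moment equation now reads $\mathbb E_\omega(f-g\circ\pi)=0$. It extends analytically to $\Omega_d$, and letting $\Sigma\to0$ gives $f=g\circ\pi$. ∎

## References

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics, 93*, 252–268.

Batchelder, W. H., & Riefer, D. M. (1999). Theoretical and empirical review of multinomial process tree modeling. *Psychonomic Bulletin & Review, 6*, 57–86.

Blázquez-Sanz, D., Casale, G., Freitag, J., & Nagloo, J. (2021). *A differential approach to Ax–Schanuel, I*. arXiv:2102.03384.

Cassidy, T., Johnston, S. T., Plank, M., Botha, I., Flegg, J. A., Murphy, R. J., & Hamis, S. (2025). *A nonparametric approach to practical identifiability of nonlinear mixed effects models*. arXiv:2507.20288.

Doob, J. L. (1949). Application of the theory of martingales. In *Le calcul des probabilités et ses applications* (pp. 23–27). CNRS.

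Heck, D. W., & Wagenmakers, E.-J. (2016). Adjusted priors for Bayes factors involving reparameterized order constraints. *Journal of Mathematical Psychology, 73*, 110–116.

Janzén, D. L. I., Jirstrand, M., Chappell, M. J., & Evans, N. D. (2019). Three novel approaches to structural identifiability analysis in mixed-effects models. *Computer Methods and Programs in Biomedicine, 171*, 141–152.

Klauer, K. C. (2010). Hierarchical multinomial processing tree models: A latent-trait approach. *Psychometrika, 75*, 70–98.

Klauer, K. C., Singmann, H., & Kellen, D. (2015). Parametric order constraints in multinomial processing tree models: An extension of Knapp and Batchelder (2004). *Journal of Mathematical Psychology, 64–65*, 1–7. arXiv:1411.2571.

Knapp, B. R., & Batchelder, W. H. (2004). Representing parametric order constraints in multi-trial applications of multinomial processing tree models. *Journal of Mathematical Psychology, 48*, 215–229.

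Koyama, T., & Takemura, A. (2015). Calculation of orthant probabilities by the holonomic gradient method. *Japan Journal of Industrial and Applied Mathematics, 32*, 187–204.

Lavielle, M., & Aarons, L. (2016). What do we mean by identifiability in mixed effects models? *Journal of Pharmacokinetics and Pharmacodynamics, 43*, 111–122.

Lazard, D. (2004). Injectivity of real rational mappings: The case of a mixture of two Gaussian laws. *Mathematics and Computers in Simulation, 67*, 67–84.

Matzke, D., Dolan, C. V., Batchelder, W. H., & Wagenmakers, E.-J. (2015). Bayesian estimation of multinomial processing tree models with heterogeneity in participants and items. *Psychometrika, 80*, 205–235.

Nestler, S., & Erdfelder, E. (2023). Random effects multinomial processing tree models: A maximum likelihood approach. *Psychometrika, 88*, 809–829.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika, 41*, 351–360.

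Rosenlicht, M. (1972). Integration in finite terms. *American Mathematical Monthly, 79*, 963–972.

Smith, J. B., & Batchelder, W. H. (2010). Beta-MPT: Multinomial processing tree models for addressing individual differences. *Journal of Mathematical Psychology, 54*, 167–183.
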